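\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[in]{fullpage}
\usepackage[colorlinks=true]{hyperref}

\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bs}{\bar{s}}
\newcommand{\bg}{\bar{g}}
\newcommand{\bH}{\bar{H}}
\newcommand{\bK}{\bar{K}}
\newcommand{\bnu}{\bar{\nu}}
\newcommand{\af}{\alpha}
\newcommand{\dx}{\Delta_{\bx}}
\newcommand{\dy}{\Delta_y}
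\newcommand{\ds}{\Delta_{\bs}}
\newcommand{\dz}{\Delta_z}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A $\log\log\nu$ Threshold for the Number of Corrector Steps\\ in the Skajaa--Ye Algorithm with Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Papp and Y{\i}ld{\i}z showed that the homogeneous interior-point algorithm of Skajaa and Ye takes $O(\sqrt{\nu}\log\varepsilon^{-1})$ iterations with any fixed number $r_c\geq 1$ of corrector steps per iteration, also when a line search selects approximately the longest predictor step. Fix $r_c$ and a neighborhood radius $\beta\leq 1/4$. We prove that for large $\nu$ the line search variant can attain this bound, up to a factor depending on $r_c$ and $\beta$, even if the central path is a straight line. The example starts slightly off the path. It uses the universal barrier of a specially constructed cone, and the parameter of this barrier is within $5$ of the optimal one. The slowdown has a sharp threshold at $r_c=\log_2\log\nu$. A bounded number of steps below the threshold, $\nu^{0.49}\log\varepsilon^{-1}$ iterations can be necessary. A bounded number of steps above it, $O(\log\varepsilon^{-1})$ iterations suffice for every cone, every barrier, and every problem with a straight central path. The upper bound extends to curved paths, in terms of the step size under exact centering. For products of semidefinite cones and cones with bounded barrier parameter, it needs only a constant number of corrector steps.
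\end{abstract}

\medskip
\noindent\textbf{Keywords:} Non-symmetric conic optimization, Predictor-corrector algorithm, Line search, Iteration lower bound, Universal barrier

\medskip
\noindent\textbf{Mathematics Subject Classification:} 90C25, 90C51, 90C60

\section{Introduction}

The homogeneous interior-point method of Skajaa and Ye \cite{SY2015} solves the pair of problems
\[
\text{(P):}\ \min_x\{c^\top x:\ Ax=b,\ x\in K\},\qquad
\text{(D):}\ \max_{y,s}\{b^\top y:\ A^\top y+s=c,\ s\in K^*\},
\]
for a proper cone $K\subset\R^n$ and a matrix $A\in\R^{m\times n}$ of rank $m$. It accesses the cone only through a barrier for $K$, whose parameter we denote by $\nu$. An iteration consists of one predictor step, which must end in a neighborhood $\cN(\beta)$ of the central path, and $r_c$ corrector steps. Papp and Y{\i}ld{\i}z \cite{PY2017} repaired the original analysis and established the iteration bound $O(\sqrt{\nu}\log\varepsilon^{-1})$. They pointed out that any fixed $r_c\geq 1$ gives this bound, and that the bound remains valid if a line search selects approximately the longest predictor step. Implementations of the method use such a line search \cite{CKV2023}, and one expects it to produce long steps wherever the central path is nearly straight.

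We show that this expectation fails for every fixed $r_c$, and we determine, up to an additive constant, how many corrector steps restore it. For a fixed radius $0<\beta\leq 1/4$, our results are the following.
\begin{itemize}
\item For every fixed $r_c$ and all large integers $\nu$, the line search variant can take $\Omega(\sqrt{\nu}\log\varepsilon^{-1})$ iterations on a strictly feasible problem with a straight central path (Theorem~\ref{thm:lower}). The implied constant depends on $\beta$ and $r_c$. One problem serves for all $\varepsilon$, and the barrier is the universal barrier of its cone.
\item With $r_c\geq\log_2\log\nu+O(1)$, on every problem, each predictor step after the first is at least a constant fraction of the step that exact centering allows in $\cN(\beta/2)$ (Theorem~\ref{thm:upper}). For straight central paths, the worst-case iteration count therefore drops from at least $\nu^{0.49}\log\varepsilon^{-1}$ to $O(\log\varepsilon^{-1})$ within a window of $O(1)$ values of $r_c$ (Corollary~\ref{cor:threshold}).
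\item Exact centering has a limit of its own. On the same problem there is an exactly centered initial point from which $\Omega(\sqrt{\nu}\log\varepsilon^{-1})$ predictor steps are needed, for all step sizes that keep the iterates in $\cN(1/4)$ and any number of corrector steps. Yet a single line segment in $\cN(0.01)$ leads from this point to an optimal solution (Theorem~\ref{thm:centered}).
\end{itemize}

Recent work on non-symmetric cones has obtained $O(\sqrt{\nu}\log\varepsilon^{-1})$ upper bounds for further algorithms; see, for example, \cite{PV2025,DTV2025}. The closest lower bound known to us is due to Mut and Terlaky \cite{MT2014}. Building on the redundant Klee--Minty cubes of \cite{DNT2008}, they showed that for every $\delta>0$ a variant of the Mizuno--Todd--Ye method for linear programming can need $n^{1/2-\delta}$ iterations to reduce the gap by a constant factor. These examples, like the tropical constructions of \cite{ABGJ2018,AGV2022}, work by forcing the central path to make many turns. This agrees with the theory of curvature integrals \cite{SSZ1991,MT2008,OT2007}, which describes the iteration count on a fixed problem as the neighborhood shrinks. In Theorem~\ref{thm:lower} the curvature is zero, and the bound has the exact order in both $\nu$ and $\varepsilon$. The Riemannian lower bounds of Nesterov and Todd \cite{NT2002} concern steps of bounded local length, so they do not apply to line search.

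The principle that long predictor steps require good centering is used in \cite{N2012}; see also the discussion in \cite{CKV2023}. To our knowledge, it was not known that the accuracy needed for long steps must increase with $\nu$. The cause is a barrier whose Hessian rotates at a rate of order $\sqrt{\nu}$ along the central path. For self-scaled barriers, the long-step Hessian estimates of \cite{NT1997} exclude such a rotation along a straight central path.

Our lower bounds concern the Skajaa--Ye directions, not interior-point methods in general, and we have not optimized any constants. Two features of Theorem~\ref{thm:lower} cannot be avoided. The initial point lies slightly off the path, because a single step solves the problem from a point on a straight path. The cone is not a standard one, because Theorem~\ref{thm:upper} shows that a constant $r_c$ suffices for products of linear, second-order, semidefinite, exponential, and three-dimensional power cones with their usual barriers.

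Section~\ref{sec:pre} collects the facts about barriers that we need. Section~\ref{sec:algo} describes the algorithm and states the results. Sections~\ref{sec:lower} and \ref{sec:upper} prove the lower and the upper bound. Appendix~\ref{app:cone} constructs the cone, and Appendix~\ref{app:centered} treats the centered initial point.

\section{Preliminaries}\label{sec:pre}

We mostly follow the notation of \cite{PY2017}. We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the natural logarithm, and $C^\circ$ for the interior of a set $C$. From here on, the symbols $O$, $\Omega$, and $\Theta$ hide absolute constants only.

\subsection{Barriers and Local Norms}

Given $F:K^\circ\to\R$ with gradient $g$ and positive definite Hessian $H$, set $\|v\|_x:=\|H(x)^{1/2}v\|$ and $\|v\|_x^*:=\|H(x)^{-1/2}v\|$.

\begin{definition}[see Section 2.3 in \cite{NN1994}]
A $C^3$ function $F:K^\circ\to\R$ with positive definite Hessian is a \emph{barrier for $K$ with parameter $\nu$} if it tends to infinity at the boundary of $K$, and $|D^3F(x)[v,v,v]|\leq 2\|v\|_x^3$ and $F(tx)=F(x)-\nu\log t$ hold for all $x\in K^\circ$, $v\in\R^n$, and $t>0$.
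\end{definition}

\begin{theorem}[see \cite{Ren2001} and Section 2 in \cite{PY2017}]\label{thm:SC}
Let $F$ be a barrier for $K$ with parameter $\nu$, and let $x\in K^\circ$.
\begin{enumerate}[label=\roman*.]
\item One has $H(x)x=-g(x)$ and $\|x\|_x^2=\nu$.
\item If $\|s+g(x)\|_x^*<1$, then $s\in(K^*)^\circ$.
\item If $r:=\|u-x\|_x<1$, then $u\in K^\circ$. For all $v\neq 0$, the ratios $\|v\|_u/\|v\|_x$ and $\|v\|_u^*/\|v\|_x^*$ lie between $1-r$ and $(1-r)^{-1}$, and
\[
\|g(u)-g(x)\|_x^*\leq\frac{r}{1-r},\qquad
\|(H(u)-H(x))v\|_x^*\leq\left(\frac{1}{(1-r)^2}-1\right)\|v\|_x.
\]
\end{enumerate}
\end{theorem}

The next lemma compares local norms at distant points. Both parts are known (see Section 2.3 in \cite{NN1994}), and we include the short proof.

\begin{lemma}\label{lem:far}
Let $F$ be a barrier for $K$, and let $x,u\in K^\circ$. Then $\|v\|_u\leq-g(u)^\top v$ for all $v\in K$, and $\|v\|_u\leq(-g(u)^\top x)\|v\|_x$ for all $v\in\R^n$.
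\end{lemma}
\begin{proof}
For $0\neq v\in K$, the function $\varphi(t):=F(u+tv)$ satisfies $\varphi'\leq 0$ and $((\varphi'')^{-1/2})'\leq 1$ on $[0,\infty)$. Hence $-\varphi'(0)\geq\int_0^\infty\varphi''(t)\,dt\geq\int_0^\infty(\|v\|_u^{-1}+t)^{-2}dt=\|v\|_u$. If $\|v\|_x\leq 1$, then $x\pm v\in K$, and the first part gives $2\|v\|_u\leq\|x+v\|_u+\|x-v\|_u\leq-2g(u)^\top x$.
\end{proof}

\subsection{The Universal Barrier}

By a result of G\"uler \cite{G1996}, the universal barrier of Nesterov and Nemirovski for a proper cone $K$ is, up to normalization,
\begin{equation}\label{eq:universal}
F(x)=\log\int_{K^*}e^{-x^\top s}\,ds.
\end{equation}

\begin{theorem}[see Section 2.1 in \cite{BE2015}]\label{thm:universal}
For every proper cone $K\subset\R^n$, the function \eqref{eq:universal} is a barrier for $K$ with parameter $n$.
\end{theorem}

\begin{theorem}[see Proposition 2.3.6 in \cite{NN1994}]\label{thm:cube}
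Every self-concordant barrier for a $k$-dimensional cube has parameter at least $k$.
\end{theorem}

\section{The Skajaa--Ye Algorithm with Line Search}\label{sec:algo}

Let $\bx:=(x;\tau)$, $\bs:=(s;\kappa)$, $z:=(\bx;y;\bs)$, $\bK:=K\times\R_+$, and $\cF:=\bK\times\R^m\times\bK^*$. The homogeneous model asks for $z\in\cF$ with $R(z)=0$, where
\[
R(z):=(Ax-b\tau;\ -A^\top y+c\tau-s;\ b^\top y-c^\top x-\kappa).
\]
By skew-symmetry, every vector $z$, whether in $\cF$ or not, satisfies
\begin{equation}\label{eq:orth}
R(z)=0\quad\Longrightarrow\quad\bx^\top\bs=0.
\end{equation}
The barrier $F(x)-\log\tau$ for $\bK$ has parameter $\bnu:=\nu+1$, gradient $\bg$, and Hessian $\bH$. For $z\in\cF^\circ$, define
\[
\mu(z):=\frac{\bx^\top\bs}{\bnu},\qquad
\psi(z):=\bs+\mu(z)\bg(\bx),\qquad
\theta(z):=\frac{\|\psi(z)\|_{\bx}^*}{\mu(z)},
\]
and let $\cN(\beta):=\{z\in\cF^\circ:\theta(z)\leq\beta\}$. We omit the argument $z$ when it is clear. The \emph{predictor direction} and the \emph{corrector direction} $\dz=(\dx;\dy;\ds)$ at $z$ are the unique solutions of
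\begin{alignat}{2}
R(\dz)&=-R(z),&\qquad\ds+\mu\bH(\bx)\dx&=-\bs,\label{eq:pred}\\
R(\dz)&=0,&\qquad\ds+\mu\bH(\bx)\dx&=-\psi,\label{eq:corr}
\end{alignat}
respectively. A predictor step moves to $z(\af):=z+\af\dz$, and a corrector step moves to $z^+:=z+\dz$. Both steps commute with positive scalings of $z$.

We note three consequences of \eqref{eq:orth}. First, every $\dz$ with $R(\dz)=0$ satisfies
\begin{equation}\label{eq:pyth}
(\|\ds\|_{\bx}^*)^2+\mu^2\|\dx\|_{\bx}^2=(\|\ds+\mu\bH(\bx)\dx\|_{\bx}^*)^2.
\end{equation}
Second, the predictor direction satisfies $(\bx+\dx)^\top\bH(\bx)\dx=0$, and hence
\begin{equation}\label{eq:dxBnd}
\|\dx\|_{\bx}\leq\sqrt{\bnu}.
\end{equation}
Third, $z(\af)\in\cF^\circ$ forces $\af<1$, since otherwise $z(\af)+(\af-1)z$ would be a point of $\cF^\circ$ in the kernel of $R$.

\begin{lemma}[see Lemmas 12 and 19--21 and Proposition 22 in \cite{PY2017}]\label{lem:PY}
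Let $z\in\cN(1/4)$.
\begin{enumerate}[label=\roman*.]
\item A predictor step gives $R(z(\af))=(1-\af)R(z)$ and $\mu(z(\af))=(1-\af)(\mu+\af\bnu^{-1}\psi^\top\dx)$.
\item A corrector step gives $z^+\in\cF^\circ$, $R(z^+)=R(z)$, $1-\theta^2/\bnu\leq\mu(z^+)/\mu\leq 1$, and $\theta(z^+)\leq 2.6\,\theta^2$.
\end{enumerate}
\end{lemma}

We will verify membership in a neighborhood with the following lemma.

\begin{lemma}\label{lem:param}
If $\bx\in\bK^\circ$, $t>0$, and $\|\bs+t\bg(\bx)\|_{\bx}^*\leq\eta t$ with $\eta\leq 1/4$, then $z\in\cN(4\eta/3)$.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:SC}(ii) gives $z\in\cF^\circ$. We have $\bnu|\mu-t|=|\bx^\top(\bs+t\bg(\bx))|\leq\sqrt{\bnu}\,\eta t$, so $\mu\geq 3t/4$. Since $\psi^\top\bH(\bx)^{-1}\bg(\bx)=-\psi^\top\bx=0$, the number $\mu$ minimizes $t'\mapsto\|\bs+t'\bg(\bx)\|_{\bx}^*$. Thus $\|\psi\|_{\bx}^*\leq\eta t\leq 4\eta\mu/3$.
\end{proof}

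Suppose that corrector steps are repeated indefinitely from $z\in\cN(1/4)$. By Lemma~\ref{lem:PY}(ii), the proximity after $j$ steps is at most $0.65^j\theta$. By \eqref{eq:pyth} and Theorem~\ref{thm:SC}(iii), the step lengths are summable and the local norms along the sequence agree up to an absolute factor. The sequence therefore converges to a point $z^*\in\cN(0)$ with $R(z^*)=R(z)$ and
\begin{equation}\label{eq:center}
\|\bx-\bx^*\|_{\bx^*}=O(\theta),\qquad
\|\bs-\bs^*\|_{\bx^*}^*=O(\theta\mu),\qquad
|\mu/\mu(z^*)-1|=O(\theta^2/\bnu).
\end{equation}
We call the passage from $z$ to $z^*$ \emph{exact centering}.

\begin{definition}\label{def:admissible}
For $z\in\cN(\beta)$, let
\[
\af_\beta(z):=\sup\{\af\geq 0:\ z(\af')\in\cN(\beta)\text{ for all }0\leq\af'\leq\af\}.
\]
A predictor step size $\af$ is \emph{admissible} if $z(\af)\in\cN(\beta)$ and $\af\geq\af_\beta(z)/2$.
\end{definition}

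Admissible steps include the step to the first exit from $\cN(\beta)$ and the largest step that ends in $\cN(\beta)$, when these exist, as well as the step found by repeated halving from $\af=1$. Our results on Algorithm~\ref{alg:SY} hold for every choice of admissible steps.

\begin{algorithm}[ht]
\caption{The Skajaa--Ye algorithm with line search}\label{alg:SY}
\begin{algorithmic}
\STATE \textbf{Parameters:} $0<\beta\leq 1/4$, $0<\varepsilon<1$, and an integer $r_c\geq 1$
\STATE \textbf{Input:} A barrier $F$ for $K$ and a point $z=z^0\in\cN(\beta)$
\WHILE{$\mu(z)>\varepsilon\mu(z^0)$ or $\|R(z)\|>\varepsilon\|R(z^0)\|$}
\STATE Compute the direction \eqref{eq:pred}, pick an admissible $\af$, and replace $z$ by $z(\af)$.
\STATE Repeat $r_c$ times: compute the direction \eqref{eq:corr} and replace $z$ by $z^+$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Note that $R(z^0)\neq 0$ by \eqref{eq:orth}. The central path determined by $z^0$, together with the positive multiples of its points, forms the set
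\[
\cC:=\{z\in\cN(0):\ R(z)=tR(z^0)\text{ for some }t>0\}.
\]
We call the central path \emph{straight} if $\af_0(z)=1$ for all $z\in\cC$. This means that the predictor ray from a central point stays central until it reaches a solution of the homogeneous model. For an arbitrary path, we put $\af^*:=\inf_{z\in\cC}\af_{\beta/2}(z)$, so that $\af^*=1$ in the straight case.

We can now state the results.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $n_0$ such that, for every integer $n\geq n_0$, there is a strictly feasible pair \emph{(P)}, \emph{(D)} with $K\subset\R^n$ and $m=2$ that has the following properties.
\begin{enumerate}[label=\roman*.]
\item Every barrier for $K$ has parameter at least $n-5$.
\item Let $F$ be the universal barrier of $K$, so that $\nu=n$. Suppose that $0<\beta\leq 1/4$ and $r_c\geq 1$ satisfy
\[
L:=(c_0\beta)^{2^{r_c}}\sqrt{\nu}\geq 1.
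\]
Then there is a point $z^0\in\cN(\beta^{2^{r_c}})$ whose central path is straight, and from which Algorithm~\ref{alg:SY} takes at least $L\log\varepsilon^{-1}$ iterations for every $0<\varepsilon<1$.
\end{enumerate}
\end{theorem}

For large $n$, the theorem covers both choices $(\beta,r_c)=(0.20,1)$ and $(0.25,2)$ of \cite{PY2017}, and $z^0$ lies in the initial neighborhood required there. The threshold for $r_c$ turns out to be
\[
r^*(\nu,\beta):=\log_2\left(1+\frac{\log\nu}{\log\beta^{-1}}\right).
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_1$ with the following property. Let $\nu_0\geq 1$, $K=K_1\times\dots\times K_J$, and $F(x)=\sum_iF_i(x_i)$, where each $F_i$ is either a barrier for $K_i$ with parameter at most $\nu_0$ or the barrier $-\log\det$ for a positive semidefinite cone. If $r_c\geq r^*(\nu_0,\beta)+C_1$, then every predictor step of Algorithm~\ref{alg:SY} after the first starts at a point $z$ with
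\begin{equation}\label{eq:longstep}
\af_\beta(z)\geq\min\{\af_{\beta/2}(z^*),1/2\}.
\end{equation}
The algorithm stops after at most $2+(6/\af^*)\log\varepsilon^{-1}$ iterations.
\end{theorem}

With $J=1$ and $\nu_0=\nu$, Theorem~\ref{thm:upper} applies to every cone and every barrier. Together, the two theorems locate the threshold up to an additive constant, uniformly in $\beta$.

\begin{corollary}\label{cor:threshold}
There is an absolute constant $C_2$ such that the following holds for all integers $\nu\geq n_0$ and all $0<\beta\leq 1/4$. Consider the inputs of Algorithm~\ref{alg:SY} that have barrier parameter $\nu$ and a straight central path.
\begin{enumerate}[label=\roman*.]
\item If $1\leq r_c\leq r^*(\nu,\beta)-C_2$, then some such input takes at least $\nu^{0.49}\log\varepsilon^{-1}$ iterations.
\item If $r_c\geq r^*(\nu,\beta)+C_2$, then every such input takes at most $2+6\log\varepsilon^{-1}$ iterations.
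\end{enumerate}
\end{corollary}
\begin{proof}
Part (ii) is Theorem~\ref{thm:upper} with $\af^*=1$. In part (i) we have $r^*\geq 1$, so $2^{r_c}\leq 2^{1-C_2}\log\nu/\log\beta^{-1}$. Since $\beta\leq 1/4$, there is an absolute constant $C$ with $c_0\beta\geq\beta^C$. Hence $L\geq\nu^{1/2-2^{1-C_2}C}\geq\nu^{0.49}$ if $C_2$ is large, and Theorem~\ref{thm:lower} applies.
\end{proof}

Our last result shows that the benchmark in Theorem~\ref{thm:upper} cannot be replaced by the smallest number of line segments needed to traverse a narrow neighborhood of fixed radius. Benchmarks of that kind are used for linear programming in \cite{ADLNV2022}.

\begin{theorem}\label{thm:centered}
For the problem and the barrier of Theorem~\ref{thm:lower}, there is a point $z^0\in\cN(0)$ with $\tau^0=\kappa^0=1$, $y^0=0$, and $s^0=-g(x^0)$ such that the following holds.
\begin{enumerate}[label=\roman*.]
\item There is a solution $z^\infty$ of the homogeneous model with $\tau^\infty=1$ such that $tz^0+(1-t)z^\infty\in\cN(0.01)$ for all $0<t\leq 1$.
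\item Consider any sequence of predictor steps of arbitrary sizes $\af\geq 0$, corrector steps, and exact centerings that starts at $z^0$ and has all its iterates in $\cN(1/4)$. If it reaches a point with $\|R(z)\|\leq\varepsilon\|R(z^0)\|$, then it contains at least $c_0\sqrt{\nu}\log\varepsilon^{-1}$ predictor steps.
\end{enumerate}
\end{theorem}

\section{The Lower Bound}\label{sec:lower}

The iterates in our example move in a triangular prism whose axis is the central path. Let $q$ be their offset from the axis. The Hessian across the prism rotates rapidly as the objective decreases. This has no effect on the axis, but at offset $q$ it gives the predictor direction a sideways component of order $\sqrt{\nu}\,\|q\|$. The line search then increases the offset to order $\beta$. Each corrector step squares the offset, up to a constant factor, and does no better. So the offset at the start of a predictor step stays above a level that is independent of $\nu$.

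Throughout this section and the appendices, $M$ is a sufficiently large absolute integer constant. The constants hidden in $O$, $\Omega$, and $\Theta$ do not depend on $M$, and we use finitely many times that $M$ is large compared with them. For $n\geq n_0:=M^{12}$, put
\[
N:=\frac{n-3M}{2},\qquad\omega:=\sqrt{\frac{N}{M}},\qquad w:=(M;M;M;N;N;1).
\]
Then $\omega\geq\sqrt{n/(3M)}\geq M^2$.

\subsection{Construction}

For $\sigma\in\R$ and $\ell\in\R^3$, with indices read modulo $3$, define
\[
\Psi(\sigma,\ell):=\log\left(1+\frac{1}{12}\sum_{j=1}^3\cos\left(\sigma+\frac{2\pi j}{3}\right)\cos(\ell_{j+1}-\ell_{j+2})\right).
\]
For positive $x\in\R^5$, let
\[
\Phi(x):=\Psi\bigl(\omega\log(x_4/x_5),\,(\log x_1;\log x_2;\log x_3)\bigr),\qquad
f(x):=-\sum_{k=1}^5w_k\log x_k+\Phi(x).
\]
We write primal and dual points of $\R^n=\R^5\times\R^{n-5}$ as $(x;\xi)$ and $(s;\zeta)$. The next proposition is proved in Appendix~\ref{app:cone}.

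\begin{proposition}\label{prop:cone}
There is a proper cone $K\subset\R^5_+\times\R^{n-5}$, with universal barrier $F$, such that
\begin{enumerate}[label=\roman*.]
\item $(x;0)\in K^\circ$ if and only if $x>0$, and $F(x;0)-f(x)$ is constant;
\item $K$ and $F$ are invariant under $\xi\mapsto-\xi$;
\item every barrier for $K$ has parameter at least $n-5$.
\end{enumerate}
\end{proposition}

The problem of Theorem~\ref{thm:lower} is
\begin{equation}\label{eq:instance}
\min\{Nx_4:\ x_1+x_2+x_3=3,\ x_5=1,\ (x;\xi)\in K\}.
\end{equation}
For a vector $v$, let $\hat v:=(v_1;v_2;v_3)$. Let $\one:=(1;1;1)$, and let $\Pi$ be the orthogonal projection of $\R^3$ onto $\one^\perp$. The linear functions
\begin{equation}\label{eq:functionals}
\zeta,\quad x_1+x_2+x_3-3\tau,\quad x_5-\tau,\quad s_4-N\tau,\quad\Pi\hat s,\quad
\Sigma(z):=\one^\top\hat s+Nx_4+s_5+\kappa
\end{equation}
vanish on the kernel of $R$. Hence a predictor step multiplies each of them by $1-\af$, and a corrector step preserves them. Define
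\[
\cL:=\{z:\ \xi=\zeta=0,\ x_1+x_2+x_3=3\tau,\ x_5=\tau,\ s_4=N\tau\},\qquad
\cL_0:=\{z\in\cL:\ \Pi\hat s=0\}.
\]
At a point with $\xi=0$, Proposition~\ref{prop:cone}(ii) gives $\nabla_\xi F=0$ and $\nabla^2_{x\xi}F=0$. If also $\zeta=0$, then $\Delta_\zeta=0$ in both directions, and \eqref{eq:pred} and \eqref{eq:corr} give $\Delta_\xi=0$. So both steps preserve $\cL$ and $\cL_0$, and on $\cL$ the directions and the proximity $\theta$ can be computed from $f$ alone. We therefore drop $\xi$ and $\zeta$ and regard $\bx,\bs$ as vectors in $\R^6$, with $x_6=\tau$ and $s_6=\kappa$.

For $z\in\cL$ with $\bx>0$, let $X:=\operatorname{diag}(\bx)$ and $W:=\operatorname{diag}(w)$, and define
\[
q:=\hat x/\tau-\one,\qquad\gamma:=X\nabla\Phi,\qquad B:=X\nabla^2\Phi\,X,
\]
where $\Phi$ is viewed as a function of $\bx$ that does not depend on $\tau$. Then $q\perp\one$, $\|q\|\leq\sqrt6$, $X\bg(\bx)=\gamma-w$, and $X\bH(\bx)X=W+B$. We use the norms $|v|_w:=\|W^{1/2}v\|$ and $|v|_w^*:=\|W^{-1/2}v\|$, and we denote the fourth unit vector by $e_4$.

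\begin{lemma}\label{lem:est}
Let $z\in\cL$ with $\bx>0$, and let $d,v\in\R^6$. Then
\begin{enumerate}[label=\roman*.]
\item $\hat\gamma\perp\one$, $\|\hat\gamma\|=O(\|q\|)$, and $|\gamma|_w^*=O(\|q\|/\sqrt M)$;
\item $\widehat{Be_4}\perp\one$, $\|\widehat{Be_4}\|=\omega\bigl(\|q\|/8+O(\|q\|^2)\bigr)$, and $|Be_4|_w^*=O(\omega\|q\|/\sqrt M)$;
\item $|Bd|_w^*=O(|d|_w/M)$ and $|D^3\Phi[Xd,Xd,Xv]|=O(M^{-3/2}|d|_w^2|v|_w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\Psi$ is smooth and periodic, so each of its derivatives is bounded. It depends on $\ell$ only through $\Pi\ell$. Write $(\Pi\ell)_j=\sqrt{2/3}\,r\cos(\vartheta+2\pi j/3)$ with $r=\|\Pi\ell\|$, so that $(\ell_{j+1}-\ell_{j+2})^2=r^2(1-\cos(2\vartheta+4\pi j/3))$. Since $\sum_j\cos(\sigma+2\pi j/3)=0$, the Taylor expansion of $\Psi(\sigma,\cdot)$ at $0$ starts with the quadratic form
\[
-\frac1{24}\sum_{j=1}^3\cos\left(\sigma+\frac{2\pi j}{3}\right)(\ell_{j+1}-\ell_{j+2})^2=\frac{r^2}{16}\cos(\sigma+2\vartheta).
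\]
The $\sigma$-derivative of this form has a gradient of length $r/8$. For $\ell_j=\log x_j$ and $\|q\|\leq 1/2$, we have $\Pi\ell=q+O(\|q\|^2)$. Therefore
\[
\|\nabla_\ell\Psi\|=O(\|q\|),\qquad
|\Psi_\sigma|+|\Psi_{\sigma\sigma}|=O(\|q\|^2),\qquad
\|\nabla_\ell\Psi_\sigma\|=\|q\|/8+O(\|q\|^2).
\]
For $\|q\|>1/2$ these estimates hold by boundedness. Parts (i) and (ii) follow from
\[
\gamma=(\nabla_\ell\Psi;\ \omega\Psi_\sigma;\ -\omega\Psi_\sigma;\ 0),\qquad
Be_4=(\omega\nabla_\ell\Psi_\sigma;\ \omega^2\Psi_{\sigma\sigma}-\omega\Psi_\sigma;\ -\omega^2\Psi_{\sigma\sigma};\ 0).
\]
For $j\leq 3$, the chain rule gives $x_{k_1}\cdots x_{k_j}\,\partial_{k_1}\cdots\partial_{k_j}\Phi=O\bigl(\prod_{i=1}^j\sqrt{w_{k_i}/M}\bigr)$, which implies (iii).
\end{proof}

By part (iii), $\|Xd\|_{\bx}$ is within a factor $2$ of $|d|_w$, and $\|v\|_{\bx}^*$ is within a factor $2$ of $|Xv|_w^*$. In particular, for $z\in\cL\cap\cF^\circ$,
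\begin{equation}\label{eq:rho}
\rho:=X\psi/\mu=X\bs/\mu-w+\gamma\quad\text{satisfies}\quad\theta/2\leq|\rho|_w^*\leq 2\theta.
\end{equation}
Given either direction at such a point, we write $d:=X^{-1}\dx$. Then $d_5=d_6$, and a step of size $\af$ changes $q$ to the vector $q(\af)$ with
\begin{equation}\label{eq:qstep}
q_j(\af)-q_j=\frac{\af(1+q_j)(d_j-d_5)}{1+\af d_5},\qquad j=1,2,3.
\end{equation}

\begin{lemma}\label{lem:offset}
If $z\in\cL_0\cap\cN(1/4)$, then $\|q\|\leq 3\theta/\sqrt M$.
\end{lemma}
\begin{proof}
With $\lambda:=\tau s_1/\mu$, we have $\hat\rho=(\lambda-M)\one+(\lambda q+\hat\gamma)$, and the two summands are orthogonal. Since $\|\hat\rho\|\leq 2\sqrt M\theta$, we get $|\lambda-M|\leq\sqrt M$ and $\|\lambda q+\hat\gamma\|\leq 2\sqrt M\theta$. Now use $\|\hat\gamma\|=O(\|q\|)$.
\end{proof}

\subsection{Prediction}

We first show that the predictor moves sideways at a speed of order
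\[
V:=\omega\|q\|/M.
\]

\begin{lemma}\label{lem:speed}
Let $z\in\cL\cap\cN(1/4)$ satisfy $\theta\leq M^{3/4}\|q\|$ and $\|q\|\leq M^{-1/4}$. Consider the predictor direction, and set $u:=d+e_4$. Then $|u|_w=O(\sqrt M\,V)$, and $\|q(\af)-q\|=\Theta(\af V)$ for $0\leq\af\leq 1$.
\end{lemma}
\begin{proof}
The point
\begin{equation}\label{eq:zinf}
z^\infty:=(\bx-x_4e_4;\ 0;\ s_4e_4)
\end{equation}
satisfies $R(z^\infty)=0$, because $z\in\cL$. So $z+\dz-z^\infty$ lies in the kernel of $R$. Its primal part is $Xu$. By \eqref{eq:pred}, its dual part is $s':=-\mu\bH(\bx)\dx-s_4e_4$. Using $x_4s_4/\mu=N-\gamma_4+\rho_4$, we find
\[
Xs'/\mu=\chi-(W+B)u,\qquad\text{where}\quad\chi:=Be_4+(\gamma_4-\rho_4)e_4.
\]
Since $\sqrt M\,V\geq M^{3/2}\|q\|\geq\theta$, Lemma~\ref{lem:est} and \eqref{eq:rho} give $|\chi|_w^*=O(\sqrt M\,V)$. By \eqref{eq:orth}, we have $u^\top(W+B)u=u^\top\chi$. Hence $|u|_w=O(\sqrt M\,V)$, which means that
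\begin{equation}\label{eq:uBnd}
\|\hat d\|=\|\hat u\|=O(V),\qquad|u_4|,\,|u_5|,\,|u_6|=O(V/\omega)=O(\|q\|/M).
\end{equation}
For the last coordinate we used $u_6=u_5$.

It remains to bound $\|\hat d\|$ from below. Let $v:=(W+B)u$. The first three coordinates of $s'$ are equal, as $\Pi\hat s$ vanishes on the kernel of $R$. Thus $\hat\chi-\hat v=\lambda(\one+q)$ for some $\lambda\in\R$. Both $\hat\chi=\widehat{Be_4}$ and $q$ are orthogonal to $\one$, so $|\lambda|\leq\|\hat v\|/\sqrt3$, and therefore $\|\hat\chi\|\leq 3\|\hat v\|$. Lemma~\ref{lem:est}(ii) gives $\|\hat\chi\|\geq MV/9$, and Lemma~\ref{lem:est}(iii) gives
\[
\|\hat v\|\leq M\|\hat d\|+\sqrt M\,|Bu|_w^*=M\|\hat d\|+O(V).
\]
It follows that $\|\hat d\|=\Theta(V)$. Now \eqref{eq:qstep} and \eqref{eq:uBnd} complete the proof.
\end{proof}

The next proposition determines the admissible steps up to a constant factor. It also shows that each of them rebuilds the offset.

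\begin{proposition}\label{prop:pred}
Let $0<\beta\leq 1/4$, and let $z\in\cL_0\cap\cF^\circ$ satisfy $\theta\leq\min\{M^{3/4}\|q\|,M^{-1/4}\beta\}$ and $\sqrt M\,V\geq 1$. Then every admissible $\af$ satisfies
\[
\af=\Theta\left(\frac{\beta}{\sqrt M\,V}\right)\qquad\text{and}\qquad\|q(\af)\|\geq M^{-3/4}\beta.
\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:offset} gives $\|q\|\leq 3M^{-3/4}\beta$, so Lemma~\ref{lem:speed} applies. If $z(\af)\in\cN(\beta)$, then $\af<1$, and $\|q(\af)\|\leq 3\beta/\sqrt M$ by Lemma~\ref{lem:offset}. Hence $\af V=O(\beta/\sqrt M)$.

For the converse, let $0\leq\af\leq c_2\beta/(\sqrt M\,V)$, where $c_2\leq 1$ will be chosen below. Then $\af\leq 1/4$, and $\af|u_k|=O(M^{-1/2})$ for all $k$ by \eqref{eq:uBnd}. So $1/2\leq 1+\af d_k\leq 2$, and in particular $\bx(\af)>0$. By \eqref{eq:pred}, we have $\bs(\af)=(1-\af)\bs-\af\mu\bH(\bx)\dx$. The vector $E:=X\bigl(\bs(\af)/\mu+(1-\af)\bg(\bx(\af))\bigr)$ therefore has the coordinates
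\[
E_k=(1-\af)\left(\rho_k-\gamma_k+\frac{\gamma_k(\af)}{1+\af d_k}\right)-\af(Bd)_k-\frac{w_k\af^2d_k(1+d_k)}{1+\af d_k},
\]
where $\gamma(\af)$ is the value of $\gamma$ at $\bx(\af)$. We bound the three terms in the norm $|\cdot|_w^*$. The first is $O(\theta+\af V)$, by \eqref{eq:rho} and Lemmas~\ref{lem:est}(i), \ref{lem:offset}, and \ref{lem:speed}. The second is at most $\af(|Bu|_w^*+|Be_4|_w^*)=O(\af\sqrt M\,V)$. For the third, note that
\[
\af^2|d_k(1+d_k)|\leq\af^2|u_k|(1+|u_k|)\leq\af|u_k|,
\]
so it is $O(\af|u|_w)=O(\af\sqrt M\,V)$. Altogether, $|E|_w^*=O((M^{-1/4}+c_2)\beta)$.

The coordinates of $\bx(\af)$ and $\bx$ agree up to a factor $2$. Lemma~\ref{lem:param} with $t=(1-\af)\mu$ thus shows that $z(\af)\in\cN(\beta)$, provided that $c_2$ is a small absolute constant, independent of $M$. So $\af_\beta(z)\geq c_2\beta/(\sqrt M\,V)$, which proves the first claim. For admissible $\af$, Lemma~\ref{lem:speed} now gives
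\[
\|q(\af)\|\geq\Omega(\beta/\sqrt M)-3M^{-3/4}\beta\geq M^{-3/4}\beta.\qedhere
\]
\end{proof}

\subsection{Correction}

We need a lower bound on the error that a corrector step leaves behind. It rests on an identity for the triangle. If $q\in\R^3$ is orthogonal to $\one$, then $\sum_jq_j^4=\|q\|^4/2$. Hence the coordinatewise square $q^2$ satisfies
\begin{equation}\label{eq:triangle}
\|\Pi(q^2)\|=\|q\|^2/\sqrt6.
\end{equation}

\begin{proposition}\label{prop:corr}
Let $z\in\cL_0\cap\cN(1/4)$ satisfy $\theta\leq M^{3/4}\|q\|$. Let $q^+$ and $\theta^+$ be the offset and the proximity after a corrector step. Then
\[
\|q^+\|\geq\|q\|^2/3\qquad\text{and}\qquad\theta^+\leq\min\{M^{3/4}\|q^+\|,\ M^{-1/4}\theta\}.
\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:offset} gives $\|q\|\leq M^{-1/2}$. By \eqref{eq:pyth}, we have $|d|_w\leq 2\theta$. Since $N\geq M^5$ and $d_6=d_5$, this implies
\begin{equation}\label{eq:dCorr}
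\|\hat d\|\leq\min\{2M^{1/4}\|q\|,\,M^{-1/2}\},\qquad
|d_4|,\,|d_5|,\,|d_6|\leq 2\theta/\sqrt N\leq\|q\|/M.
\end{equation}
By \eqref{eq:corr}, we have $\bs^+=-\mu(\bg(\bx)+\bH(\bx)\dx)$. Let $X^+:=\operatorname{diag}(\bx^+)$ and $E:=X^+(\bs^+/\mu+\bg(\bx^+))$. Then
\[
E_k=-w_kd_k^2+T_k,\qquad\text{where}\quad T:=X^+\bigl(\nabla\Phi(\bx^+)-\nabla\Phi(\bx)-\nabla^2\Phi(\bx)\dx\bigr).
\]
The coordinates change by at most a factor $2$ along the step. So Taylor's theorem and Lemma~\ref{lem:est}(iii) give $|T|_w^*=O(M^{-3/2}\theta^2)=O(\|q\|^2)$. In particular, $\|\hat T\|=O(\sqrt M\|q\|^2)$ and $\|\hat E\|=O(1)$.

Since $z^+\in\cL_0$, we can also write $\hat E=(\lambda-M)\one+(\lambda q^++\hat\gamma^+)$ with $\lambda:=\tau^+s_1^+/\mu$, where $\gamma^+$ is the value of $\gamma$ at $\bx^+$. The two summands are orthogonal. Hence $\lambda=M+O(1)$ and $\Pi\hat E=Mq^++O(\|q^+\|)$. Comparing the two expressions for $\Pi\hat E$ yields
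\begin{equation}\label{eq:qplus}
(1+O(1/M))\|q^+\|=\|\Pi(\hat d^{\,2})\|+O(\|q\|^2/\sqrt M).
\end{equation}
By \eqref{eq:dCorr}, $\|\hat d\|^2\leq 2M^{-1/4}\|q\|$, so \eqref{eq:qplus} gives $\|q^+\|=O(M^{-1/4}\|q\|)$. Now \eqref{eq:qstep} with $\af=1$ shows that $\hat d=-q+O(M^{-1/4}\|q\|)$. We substitute this back into \eqref{eq:qplus} and use \eqref{eq:triangle} to obtain
\[
\|q^+\|=\bigl(6^{-1/2}+O(M^{-1/4})\bigr)\|q\|^2\geq\|q\|^2/3.
\]
Finally,
\[
|E|_w^*\leq\sqrt M\|\hat d\|^2+O(\theta^2/\sqrt N)+|T|_w^*=O(\sqrt M\|q\|^2).
\]
This is $O(M^{-1/2})$, so Lemma~\ref{lem:param} with $t=\mu$ gives $\theta^+=O(\sqrt M\|q\|^2)$. The last expression is $O(\sqrt M\|q^+\|)$, and by Lemma~\ref{lem:offset} it is also $O(\theta^2/\sqrt M)$. Both bounds on $\theta^+$ follow.
\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (i) is Proposition~\ref{prop:cone}(iii). Put $c_0:=M^{-3}$ and $\delta:=(\beta/(3M))^{2^{r_c}}$. Choose $q^0\perp\one$ with $\|q^0\|=\delta$, and let
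\[
\bx^0:=(\one+q^0;1;1;1),\qquad y^0:=-(M;N),\qquad\bs^0:=w.
\]
This point lies in $\cL_0$ and satisfies the equality constraints of (P) and (D). We have $X^0(\bs^0+\bg(\bx^0))=(Mq^0;0;0;0)+\gamma$. Lemmas~\ref{lem:est}(i) and \ref{lem:param} give $z^0\in\cF^\circ$, so both problems are strictly feasible, and
\[
\theta(z^0)=O(\sqrt M\delta)\leq M^{3/4}\delta\leq M^{-1/4}\beta^{2^{r_c}}.
\]

\emph{The central path is straight.} For $t\geq 0$, let $z[t]$ be the point with
\[
\bx=(1;1;1;t;1;1),\qquad y=-t(M;N),\qquad\bs=(tM;tM;tM;N;tN;t).
\]
For $t>0$ it has $q=0$, and hence $\gamma=0$. So it is feasible for (P) and (D) and satisfies $\bs=-t\bg(\bx)$. If $z\in\cC$, then $z/\tau$ has the same properties for some $t>0$, and strict convexity of $F$ gives $z/\tau=z[t]$. Since $Be_4=0$ at $z[t]$, substitution into \eqref{eq:pred} shows that the predictor direction there is $z[0]-z[t]$. A step of size $\af<1$ thus leads to $z[(1-\af)t]\in\cN(0)$.

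\emph{The steps are short.} Since $2^{r_c}\geq 2$, we have $\delta\geq M^2(c_0\beta)^{2^{r_c}}$. Therefore
\begin{equation}\label{eq:omegadelta}
\omega\delta\geq M^2L/\sqrt{3M}\geq 2ML.
\end{equation}
We claim that every iteration starts at a point $z\in\cL_0$ with
\begin{equation}\label{eq:invariant}
\|q\|\geq\delta\qquad\text{and}\qquad\theta\leq\min\{M^{3/4}\|q\|,\,M^{-1/4}\beta\}.
\end{equation}
This holds at $z^0$. Suppose it holds at $z$. By \eqref{eq:omegadelta}, $\sqrt M\,V\geq 2\sqrt M\,L\geq 1$, so Proposition~\ref{prop:pred} applies. It gives $\af=O(1/(\sqrt M\,L))\leq 1/(2L)$, and the predicted point satisfies $\theta\leq\beta\leq M^{3/4}\|q\|$. Proposition~\ref{prop:corr} now applies to each of the $r_c$ corrector steps in turn. The quantity $\|q\|/3$ starts at $\beta/(3M)$ or more, and each step replaces it by at least its square. Together with the bounds on $\theta^+$, this restores \eqref{eq:invariant}.

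Every predictor step therefore has $1-\af\geq e^{-2\af}\geq e^{-1/L}$. After $k$ iterations, $\|R(z)\|\geq e^{-k/L}\|R(z^0)\|$, so the algorithm cannot stop while $k<L\log\varepsilon^{-1}$.
\end{proof}

\begin{remark}
The slow progress is not caused by the stopping rule. The optimal value of \eqref{eq:instance} is $0$, and the feasible point $x/\tau$ has objective value $Nx_4/\tau$. By \eqref{eq:uBnd}, a predictor step changes $\log(x_4/\tau)$ by $O(\af)=O(1/L)$. By \eqref{eq:dCorr} and the geometric decrease of $\theta$, a whole corrector phase changes it by $O(1/\sqrt N)=O(1/L)$. So reducing the objective error by a factor $\varepsilon$ also takes $\Omega(L\log\varepsilon^{-1})$ iterations.
\end{remark}

\section{The Upper Bound}\label{sec:upper}

In this section, $K$ and $F$ are as in Theorem~\ref{thm:upper}. We count the factor $\R_+$ of $\bK$ as one more block, with parameter $1$. The point of the proof is that a predictor step of size at most $1/2$ that starts on the path and ends in the neighborhood distorts the local norm by at most a factor $O(\nu_0)$, however long the step is in that norm.

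\begin{proposition}\label{prop:stable}
There is an absolute constant $0<c_1\leq 1$ such that, if $0<\beta\leq 1/4$ and $z\in\cN(c_1\beta/\nu_0^2)$, then \eqref{eq:longstep} holds.
\end{proposition}
\begin{proof}
Scale $z$ so that $\mu(z^*)=1$, and write $\theta=\theta(z)$ and $\mu=\mu(z)$. Let $\dz$ and $\dz^*$ be the predictor directions at $z$ and $z^*$. Fix $0\leq\af<\min\{\af_{\beta/2}(z^*),1/2\}$. Then $z':=z^*+\af\dz^*$ lies in $\cN(\beta/2)$, and $\mu(z')=1-\af$ by Lemma~\ref{lem:PY}(i). We must show that $z(\af)\in\cN(\beta)$. We first prove two claims for each block $i$:
\begin{enumerate}[label=(\alph*)]
\item the local norms at $x_i^*$ and $x_i'$ agree up to a factor $8\nu_0$;
\item $\|(H_i(x_i)-H_i(x_i^*))(x_i'-x_i^*)\|_{x_i^*}^*=O(\nu_0\|x_i-x_i^*\|_{x_i^*})$.
\end{enumerate}
By \eqref{eq:center}, we may assume that $\|\bx-\bx^*\|_{\bx^*}\leq 1/2$.

Suppose that $F_i$ has parameter $\nu_i\leq\nu_0$. Multiply block $i$ of the second equation in \eqref{eq:pred} at $z^*$ by $x_i^*$, and use $H_i(x_i^*)x_i^*=s_i^*=-g_i(x_i^*)$. This gives
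\[
(x_i^*)^\top s_i'+(s_i^*)^\top x_i'=(2-\af)\nu_i.
\]
Both terms are nonnegative, so each is at most $2\nu_0$. In particular, $-g_i(x_i^*)^\top x_i'\leq 2\nu_0$. Since $z'\in\cN(1/8)$, Theorem~\ref{thm:SC}(ii) gives $2s_i'/(1-\af)+g_i(x_i')\in K_i^*$. Hence $-g_i(x_i')^\top x_i^*\leq 4(x_i^*)^\top s_i'\leq 8\nu_0$. Lemma~\ref{lem:far} now proves (a). It also gives $\|x_i'-x_i^*\|_{x_i^*}\leq 2\nu_0+\sqrt{\nu_i}\leq 3\nu_0$, and (b) follows from Theorem~\ref{thm:SC}(iii).

Suppose instead that $F_i=-\log\det$. After a congruence, the blocks of $z^*$ are $X^*=S^*=I$. The blocks of $z'$ are then $X'=I+Y$ and $S'=(1-\af)I-Y$ for some symmetric $Y$. Both are positive definite, so $-I\prec Y\prec I$ and $X',S'\prec 2I$. Since $z'\in\cN(1/8)$, we have $2X'\succeq(X')^{1/2}S'(X')^{1/2}\succeq\frac{7}{16}I$. Thus $I/5\preceq X'\preceq 2I$, which proves (a). Claim (b) follows from $\|X^{-1}YX^{-1}-Y\|_F=O(\|X-I\|_F)$, where $X$ is the block of $\bx$ and $\|\cdot\|_F$ is the Frobenius norm.

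Now consider $\af(\dz-\dz^*)$. It lies in the kernel of $R$, and \eqref{eq:pred} gives
\[
\af(\ds-\ds^*)+\mu\bH(\bx)\,\af(\dx-\dx^*)=\af(\bs^*-\bs)+\bigl(\bH(\bx^*)-\mu\bH(\bx)\bigr)(\bx'-\bx^*).
\]
By \eqref{eq:center}, \eqref{eq:dxBnd}, and claim (b), squared and summed over the blocks, the right-hand side has dual local norm $O(\nu_0\theta)$. Using \eqref{eq:pyth} and \eqref{eq:center}, we obtain $\|\bx(\af)-\bx'\|_{\bx^*}+\|\bs(\af)-\bs'\|_{\bx^*}^*=O(\nu_0\theta)$. Claim (a) then gives
\[
\|\bx(\af)-\bx'\|_{\bx'}+\|\bs(\af)-\bs'\|_{\bx'}^*=O(\nu_0^2\theta)=O(c_1\beta).
\]
If $c_1$ is small, Theorem~\ref{thm:SC}(iii) shows that $\bx(\af)\in\bK^\circ$ and
\[
\|\bs(\af)+(1-\af)\bg(\bx(\af))\|_{\bx(\af)}^*\leq(1-\af)\bigl(\tfrac12+O(c_1)\bigr)\beta\leq\tfrac34(1-\af)\beta.
\]
Lemma~\ref{lem:param} yields $z(\af)\in\cN(\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
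Since $\beta\leq 1/4$, we have $2.6\,\beta\leq\beta^{1/4}$. By Lemma~\ref{lem:PY}(ii), each corrector phase ends with $\theta\leq(2.6\,\beta)^{2^{r_c}}\leq\beta^{2^{r_c}/4}$. The assumption on $r_c$ gives
\[
\beta^{2^{r_c}/4}\leq(\beta/\nu_0)^{2^{C_1}/4}\leq c_1\beta/\nu_0^2
\]
if $C_1$ is large. Proposition~\ref{prop:stable} now proves \eqref{eq:longstep}. Since $z^*\in\cC$, every admissible step after the first has $\af\geq\af^*/4$.

By Lemma~\ref{lem:PY}(i) and \eqref{eq:dxBnd}, a predictor step multiplies $\|R\|$ by $1-\af$ and $\mu$ by at most $(1-\af)(1+\af/4)\leq 1-3\af/4$. Corrector steps increase neither quantity. So every iteration after the first reduces both by a factor $e^{-3\af^*/16}$ or better, and the first does not increase them. The iteration bound follows.
\end{proof}

\appendix

\section{Omitted Proofs}\label{app:cone}

We write $e^f$ as the Laplace transform of a log-concave density, and we realize this density as a marginal of Lebesgue measure on a cone. The second step is a standard device in convex geometry; see, for example, \cite{AKM2004}.

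\begin{proof}[Proof of Proposition~\ref{prop:cone}]
In this proof, $k$ ranges over $1,\dots,5$. Expanding the cosines in $\Psi$ gives
\[
e^{f(x)}=\prod_kx_k^{-w_k}+\sum_{\lambda\in\Lambda}b_\lambda\prod_kx_k^{-w_k-\ii\lambda_k}.
\]
Here $\Lambda$ consists of the twelve vectors $\lambda\in\R^5$ for which $\hat\lambda$ is a permutation of $(1;-1;0)$ and $\lambda_4=-\lambda_5=\pm\omega$. The coefficients satisfy $|b_\lambda|=1/48$ and $b_{-\lambda}=\overline{b_\lambda}$. Note that $\sum_k\lambda_k=0$ and $|\lambda_k|\leq\lambda_k^2\leq w_k/M$. For positive $s\in\R^5$, define the real functions
\[
\phi(s):=\sum_{\lambda\in\Lambda}b_\lambda\prod_k\frac{\Gamma(w_k)}{\Gamma(w_k+\ii\lambda_k)}\,s_k^{\ii\lambda_k},\qquad
p(s):=(1+\phi(s))\prod_ks_k^{w_k-1}.
\]
Euler's integral for the gamma function gives
\begin{equation}\label{eq:laplace}
\int_{\R^5_+}e^{-x^\top s}p(s)\,ds=e^{f(x)}\prod_k\Gamma(w_k),\qquad x>0.
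\end{equation}
By the product formula for the gamma function,
\[
\left|\frac{\Gamma(w_k)}{\Gamma(w_k+\ii\lambda_k)}\right|^2=\prod_{j\geq 0}\left(1+\frac{\lambda_k^2}{(w_k+j)^2}\right)\leq\exp\left(\frac{\lambda_k^2}{w_k-1}\right)\leq e^{2/M}.
\]
So the absolute values of the twelve coefficients of $\phi$ sum to at most $e^{5/M}/4\leq 1/2$. In particular, $|\phi|\leq 1/2$.

We claim that $\log p$ is concave. Fix $s>0$ and $d\in\R^5$, let $Q:=\sum_kw_kd_k^2$, and differentiate along the line $s_k(1+td_k)$ at $t=0$. The second derivative of $\prod_ks_k^{\ii\lambda_k}$ has absolute value at most
\[
(\lambda^\top d)^2+\sum_k|\lambda_k|d_k^2\leq 5Q/M,
\]
because $\lambda$ has four nonzero coordinates. Hence $(\log(1+\phi))''\leq|\phi''|/(1+\phi)\leq 5Q/M$, and
\[
(\log p)''\leq-\sum_k(w_k-1)d_k^2+5Q/M\leq-(1-6/M)Q\leq 0.
\]

The function $p$ is homogeneous of degree $\sum_k(w_k-1)=n-5$. Thus $h:=p^{1/(n-5)}$ is positive and homogeneous of degree one, and its superlevel sets are convex. Such a function is concave. It extends continuously by zero to the boundary of $\R_+^5$. Therefore
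\[
K^*:=\{(s;\zeta)\in\R_+^5\times\R^{n-5}:\ \|\zeta\|_\infty\leq h(s)\}
\]
is a proper cone. Let $K$ be its dual. Since $\R_+^5\times\{0\}\subset K^*$, we have $K\subset\R_+^5\times\R^{n-5}$.

Every nonzero point of $K^*$ has $s\neq 0$, so $(x;0)\in K^\circ$ if and only if $x>0$. The fiber of $K^*$ over $s$ has volume $2^{n-5}p(s)$. Hence \eqref{eq:universal} and \eqref{eq:laplace} prove (i). Part (ii) holds because $K^*$ is invariant under $\zeta\mapsto-\zeta$. For (iii), take any barrier for $K$. Its conjugate is a barrier for $K^*$ with the same parameter (see Theorem 3.3.1 in \cite{Ren2001}). The restriction of the conjugate to the fiber over a positive $s$ is a self-concordant barrier for a cube of dimension $n-5$, and its parameter is no larger. Theorem~\ref{thm:cube} completes the proof.
\end{proof}

\section{An Exactly Centered Initial Point}\label{app:centered}

We keep the notation of Section~\ref{sec:lower}. The idea is to put the offset into the initial residual, where corrector steps cannot remove it.

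\begin{proof}[Proof of Theorem~\ref{thm:centered}]
Let $q^0:=M^{-1/3}(1;1;-2)$, $\bx^0:=(\one+q^0;1;1;1)$, $y^0:=0$, and $\bs^0:=-\bg(\bx^0)$. When $\ell_1=\ell_2$, the sum in the definition of $\Psi$ equals $(1-\cos(\ell_1-\ell_3))\cos\sigma$. At $\bx^0$ we have $\sigma=0$, so $\Psi_\sigma=0$. Hence $s_4^0=s_5^0=N$ and $z^0\in\cL\cap\cN(0)$. From $s_j^0=(M-\gamma_j)/(1+q_j^0)$ for $j\leq 3$ and Lemma~\ref{lem:est}(i), we get
\begin{equation}\label{eq:initial}
\|\Pi\hat s^0\|=\Theta(M^{2/3}),\qquad\Sigma(z^0)=2N+O(M).
\end{equation}

For part (i), let $z^\infty$ be the point \eqref{eq:zinf} formed from $z^0$. It lies in $\cF$ and satisfies $R(z^\infty)=0$. The point $tz^0+(1-t)z^\infty$ has
\[
\bx=(\one+q^0;t;1;1),\qquad\bs=(t\hat s^0;N;tN;t).
\]
Thus $X(\bs/t+\bg(\bx))=\gamma(\bx)-\gamma(\bx^0)$, which has norm $|\cdot|_w^*$ of order $O(\|q^0\|/\sqrt M)$. Lemma~\ref{lem:param} places the point in $\cN(0.01)$.

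For part (ii), let $z\in\cN(1/4)$ be any iterate of the sequence. We claim that $\|q\|=\Theta(M^{-1/3})$. We have $z\in\cL$, and by \eqref{eq:functionals} there is a $t>0$ with $\Pi\hat s=t\,\Pi\hat s^0$ and $\Sigma(z)=t\,\Sigma(z^0)$. By \eqref{eq:rho} and Lemma~\ref{lem:est}(i),
\[
x_ks_k/\mu=w_k(1+O(M^{-1/2}))\quad\text{for }k\leq 5,\qquad\tau\kappa/\mu=O(1).
\]
Put $v:=\tau\hat s/(M\mu)$ and $\lambda:=t\tau/\mu$. Then
\begin{equation}\label{eq:v}
v_j(1+q_j)=1+O(M^{-1/2}),\qquad\|\Pi v\|=\Theta(\lambda M^{-1/3}).
\end{equation}
Since $q\perp\one$, we have $0<\min_jv_j\leq 1+O(M^{-1/2})$ and $\max_jv_j\geq 1-O(M^{-1/2})$. In particular, $\one^\top v=O(1+\lambda)$. Multiply $\Sigma(z)=t\,\Sigma(z^0)$ by $\tau/\mu$, and use $s_4=N\tau$, $x_5=\tau$, and \eqref{eq:initial}. The result is
\[
O(M(1+\lambda))+2N(1+O(M^{-1/2}))=\lambda(2N+O(M)).
\]
So $\lambda=\Theta(1)$, and the bounds on $\min_jv_j$, $\max_jv_j$, and $\Pi v$ give $v=\one+O(M^{-1/3})$. By the first relation in \eqref{eq:v}, $\|q\|=O(M^{-1/3})$, and then $v=\one-q+O(M^{-1/2})$. The second relation in \eqref{eq:v} now proves the claim.

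By the claim, Lemma~\ref{lem:speed} applies at every iterate. If $z(\af)$ is the next iterate, the claim holds for it too, so $\af V=O(\|q(\af)-q\|)=O(\|q\|)$. Hence
\[
\af=O(M/\omega)=O(M^{3/2}/\sqrt n)\leq\frac{1}{2c_0\sqrt n}\leq\frac12.
\]
Each predictor step therefore multiplies $\|R\|$ by at least $e^{-1/(c_0\sqrt n)}$, and the other steps leave $R$ unchanged. This proves (ii).
\end{proof}

\end{document}
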